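# The price of not knowing the inner products in double smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double smoothing technique for minimizing $f(x)+g(Ax)$ regularizes once in the primal and once in the dual variable, and so it needs two inner products. Its complexity is governed by a constant $\Gamma$ that depends on both. We determine what happens when good inner products exist but are not given, for methods that know $f$ and $g$ completely and access $A$ through matrix-vector products. With both inner products, $O(\Gamma/\epsilon)$ products are known to give accuracy $\epsilon$. We prove that with only one of them the complexity is $2(\Gamma/\epsilon)^2+O(1)$. With neither it is $e^{\pi\Gamma/\epsilon}$, up to a factor $O((\Gamma/\epsilon)^2)$ in general and up to a constant factor for bilinear games. The lower bounds hold for randomized methods, in dimensions polynomial in the number of products. As an application, we show that the affine invariant rate of the conditional gradient method cannot be accelerated even for least squares problems.

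## 1 Introduction

This paper concerns convex problems of the form $\inf_x\{f(x)+g(Ax)\}$ in which $f$ has a bounded domain. Boţ and Hendrich [2], extending work of Devolder, Glineur and Nesterov [5], solve such problems by regularizing the Fenchel dual twice and applying a fast gradient method. Up to a logarithm they need $O(\Gamma/\epsilon)$ iterations, where $\Gamma$ is the product of the radius of $\operatorname{dom}f$, a bound on the norm of a dual solution, and $\|A\|$. The methods in [3, 22] need $O(\Gamma/\epsilon)$ iterations, which is optimal for deterministic methods [21, 24].

Each of the two regularizations adds a squared Euclidean norm. The problem itself refers to no norm, so any pair of inner products may be used, and $\Gamma$ can vary enormously with this choice. When $A$ is available only as a subroutine, like the blur operator in [2], a good pair cannot be read off from the data. One may hope to learn it during the iteration. Adaptive methods do compete with the best diagonal scaling on special sets such as boxes [6, 20], and there are backtracking searches for diagonal preconditioners [15]. Affine invariant choices of the norm are studied in [4]. We ask whether a method can compete with the best pair of inner products on arbitrary bounded domains and, if not, how much is lost.

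Suppose that some pair of inner products has constant at most $\Gamma$, and put $t=\Gamma/\epsilon$. The worst-case number of products with $A$ and $A^*$ is as follows.

| Inner products given to the method | Number of products |
|---|---|
| both | $O(t)$, by [3, 22] |
| either one | $2t^2+O(1)$ |
| neither | between $\Omega(e^{\pi t})$ and $O(t^2e^{\pi t})$ |

The last two rows are our results. They allow unlimited computation with $f$ and $g$, exact products with arbitrary vectors, and randomization. They also imply that a good inner product cannot be found from few products, even within a small power of the dimension.

Earlier lower bounds for matrix-vector products concern fixed classical geometries. Besides the Euclidean results [21, 24], these include simplex-based games, whose deterministic complexity is $\epsilon^{-2/3}$ up to logarithmic factors [12, 14]. See [28] for randomized lower bounds and [26] for the dependence on the number of strategies. In those geometries the cost is polynomial in $1/\epsilon$ and in the logarithm of the dimension. For our problems it is a power of the dimension, although the best constant $\Gamma$ is only logarithmic in it.

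Several ingredients come from elsewhere. The upper bound in the second row is the standard dual averaging estimate [23]. Triangular submatrices are known to be the obstruction to solving games by best responses [1, 9]. The logarithmic growth of their Hilbert space factorization norm, with constant $1/\pi$, is classical [16, 19], and we use the explicit factorization found in [7]. Conditioning of Gaussian matrices on adaptive queries appears in [25], and chains that must be discovered link by link are a standard device for oracle lower bounds, as in [27]. Our main contribution is a polytope and a random operator that hide such a chain from exact products in polynomial dimension, while leaving $\Gamma$ essentially unchanged.

Section 2 fixes the model and states the main theorem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats constrained least squares.

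## 2 Preliminaries and problem formulation

We write $\langle\cdot,\cdot\rangle$ for the standard inner product, $\|\cdot\|$ for its norm and the induced operator norm, and $A^*$ for the transpose of $A$. For a positive definite matrix $H$ we put $\|x\|_H=\langle x,Hx\rangle^{1/2}$. The indicator function and the support function of a set $K$ are $\delta_K$ and $h_K$. The conjugate of a function $g$ is $g^*$.

We use four standard facts.

* **Hilbert's inequality** [10, Section 8.12]. For vectors $a_i,b_j$ in a Euclidean space,
$$\Big|\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}.\tag{1}$$
The vector form follows from the scalar one by summing over coordinates.
* **Hoeffding's inequality.** If $s$ is uniform on $\{\pm r^{-1/2}\}^r$ and $\|z\|\le1$, then $\mathbb P(|\langle s,z\rangle|>\alpha)\le2e^{-r\alpha^2/2}$.
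* **Gaussian concentration.** A standard Gaussian vector $w\in\mathbb R^r$ satisfies $\mathbb P(\|w\|>2\sqrt r)\le e^{-r/2}$.
* **Data processing.** For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$, the Kullback-Leibler divergence satisfies
$$\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}\le \mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln2.\tag{2}$$

We consider the problem
$$(P)\qquad\inf_{x\in\mathbb R^n}\{f(x)+g(Ax)\},$$
where $A:\mathbb R^n\to\mathbb R^m$ is linear, $f$ and $g$ are proper, convex and lower semicontinuous, and the sets $X:=\operatorname{dom}f$ and $Y:=\operatorname{dom}g^*$ are bounded. Then $g$ is finite and the optimal value $v(P)$ is attained. An *$\epsilon$-solution* is a point $x$ with $f(x)+g(Ax)\le v(P)+\epsilon$. For $x\in X$ the objective equals $\sup_{p\in Y}L(x,p)$, where
$$L(x,p):=f(x)+\langle p,Ax\rangle-g^*(p).$$
The dual problem is $\sup_{p\in Y}\inf_{x\in X}L(x,p)$. If $f$ and $g^*$ are indicator functions, we call $(P)$ a *bilinear game*.

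**Remark 1.** In [2] it is assumed instead that $\operatorname{dom}g$ is bounded and that a dual solution lies in a known ball $Q$ centered at the origin. This reduces to our setting, for any symmetric convex body $Q$. Replace $g$ by $z\mapsto\min_y\{g(y)+2h_Q(z-y)\}$, whose conjugate is $g^*+\delta_{2Q}$. An $\epsilon$-solution $x$ of the new problem and the corresponding minimizer $y$ satisfy
$$f(x)+g(y)+2h_Q(Ax-y)\le v(P)+\epsilon .$$
Strong duality gives $f(x)+g(y)+h_Q(Ax-y)\ge v(P)$. Hence $h_Q(Ax-y)\le\epsilon$ and $|f(x)+g(y)-v(P)|\le\epsilon$, which is the type of accuracy used in [2].

To positive definite matrices $H$ on the primal space and $G$ on the dual space we attach the constant
$$\Gamma(H,G):=\sup_{x\in X}\|x\|_H\cdot\sup_{p\in Y}\|p\|_G\cdot\|G^{-1/2}AH^{-1/2}\|.$$
An inner product that is given to the method becomes the standard one after a change of coordinates. The four possible states of knowledge are therefore described by
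$$\Gamma_2:=\Gamma(I,I),\qquad\Gamma_P:=\inf_G\Gamma(I,G),\qquad\Gamma_D:=\inf_H\Gamma(H,I),\qquad\Gamma_0:=\inf_{H,G}\Gamma(H,G).$$
The subscript says which inner products are known: both, the primal one, the dual one, or none. The last quantity is the usual Hilbert space factorization norm of the form $\langle p,Ax\rangle$ on $X\times Y$.

**Proposition 2.**

*(i) One has $\Gamma_D=\sup_Y\|p\|\cdot\sup_X\|Ax\|$ and $\Gamma_P=\sup_X\|x\|\cdot\sup_Y\|A^*p\|$.*

*(ii) If $A=V^*U$, then $\Gamma_0\le\sup_X\|Ux\|\cdot\sup_Y\|Vp\|$.*

*(iii) On $X\times Y$ one has $|\langle p,Ax\rangle|\le\Gamma_0$. For all $x_1,\dots,x_S\in X$ and $p_1,\dots,p_S\in Y$,*
$$\sum_{i\neq j}\frac{\langle p_j,Ax_i\rangle}{j-i}\le\pi S\,\Gamma_0 .$$

*Proof.* For (ii), take $H=U^*U+\tau I$ and $G=V^*V+\tau I$ with $\tau>0$. Then $\|G^{-1/2}AH^{-1/2}\|\le1$, and we let $\tau\downarrow0$.

The same argument with $U=A$ and $G=I$ gives the upper estimate for $\Gamma_D$ in (i). The lower estimate follows from $\|Ax\|\le\|AH^{-1/2}\|\,\|x\|_H$. The formula for $\Gamma_P$ is symmetric.

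For (iii), write $\langle p,Ax\rangle=\langle G^{-1/2}Ax,G^{1/2}p\rangle$ and note that
$$\sup_X\|G^{-1/2}Ax\|\cdot\sup_Y\|G^{1/2}p\|\le\Gamma(H,G).$$
Apply the Cauchy-Schwarz inequality or (1), respectively, and take the infimum over $H$ and $G$. ∎

A *method* receives $f$, $g$ and numbers $\Gamma,\epsilon>0$. It learns about $A$ only by requesting *products* $Az$ or $A^*q$, one at a time and at vectors of its choice. It then returns a point $\hat x$. Its choices are arbitrary measurable functions of the previous answers and of a random seed.

For $\bullet\in\{2,P,D,0\}$ let $N_\bullet$ be the least number of products with which some method returns an $\epsilon$-solution with probability at least $2/3$ on every problem with $\Gamma_\bullet\le\Gamma$, in all dimensions. Multiplying $f$, $g^*$ and $A$ by the same positive number multiplies both $\Gamma_\bullet$ and the error by that number. Thus $N_\bullet=N_\bullet(t)$ is a nondecreasing function of $t=\Gamma/\epsilon$ alone. By [3, 22], $N_2(t)=O(t)$.

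**Theorem 3.** *For all sufficiently large $t$,*
$$2t^2-5\le N_P(t),\,N_D(t)\le2t^2+2\tag{3}$$
*and*
$$\big\lfloor e^{\pi(t-3)}\big\rfloor\le N_0(t)\le2\,\lceil4t(t+1)\rceil\,\big\lceil e^{\pi(t+1)+1}\big\rceil.\tag{4}$$
*The upper bounds are achieved by deterministic methods. Each lower bound $N$ holds already for bilinear games with $n,m\le N^{75}$. For bilinear games the factor $\lceil4t(t+1)\rceil$ in (4) can be omitted, so their complexity is $\Theta(e^{\pi t})$.*

## 3 Solving the problem with fewer inner products

### 3.1 One inner product

Let $\Gamma_D\le\Gamma$ and $R:=\sup_Y\|p\|$. If $R=0$, every minimizer of $f$ solves $(P)$. Otherwise, Proposition 2(i) gives $\|Ax\|\le M:=\Gamma/R$ on $X$. We regularize only the dual variable and use dual averaging [23]:
$$\begin{aligned}
\text{Init.: }\ &\text{Set }a_0:=0\text{ and }\kappa:=M\sqrt T/R.\\
\text{For }k=1,\dots,T:\ &\text{Set }p_k:=\operatorname*{arg\,max}_{p\in Y}\Big\{\langle p,a_{k-1}\rangle-k\,g^*(p)-\frac\kappa2\|p\|^2\Big\}.\\
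&\text{Find }x_k\in\operatorname*{arg\,min}_{x\in X}\{f(x)+\langle A^*p_k,x\rangle\}.\\
&\text{Set }a_k:=a_{k-1}+Ax_k.
\end{aligned}$$
Here and below the extrema are attained, because $f$ and $g^*$ are lower semicontinuous and have bounded domains.

**Proposition 4.** *If $\Gamma_D\le\Gamma$ or $\Gamma_P\le\Gamma$, then in each case $2T$ products suffice to find a $(\Gamma/\sqrt T)$-solution.*

*Proof.* Suppose first that $\Gamma_D\le\Gamma$. On $Y$ put $\psi_k(p):=\langle p,a_k\rangle-kg^*(p)-\frac\kappa2\|p\|^2$. The point $p_k$ maximizes the $\kappa$-strongly concave function $\psi_k-\langle\cdot,Ax_k\rangle$. Therefore
$$\sup\psi_k\le\psi_k(p_k)+\frac{M^2}{2\kappa}\le\sup\psi_{k-1}+\langle p_k,Ax_k\rangle-g^*(p_k)+\frac{M^2}{2\kappa}.$$
We sum over $k$ and use $\psi_0\le0$. For all $x\in X$ and $p\in Y$ this yields
$$\sum_{k}L(x_k,p)\le\sum_kL(x_k,p_k)+\frac{TM^2}{2\kappa}+\frac{\kappa R^2}2\le\sum_kL(x,p_k)+\Gamma\sqrt T.$$
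The averages $\bar x$ and $\bar p$ of the iterates thus satisfy
$$\sup_pL(\bar x,p)-\inf_xL(x,\bar p)\le\Gamma/\sqrt T,$$
and $\inf_xL(x,\bar p)\le v(P)$.

This estimate of the duality gap is unchanged when $(f,g^*,A)$ is replaced by $(g^*,f,-A^*)$. Running the scheme on the latter data settles the case $\Gamma_P\le\Gamma$. ∎

The choice $T=\lceil t^2\rceil$ gives the upper bound in (3).

### 3.2 No inner product

Now assume only that $\Gamma_0\le\Gamma$. We use a two-sided version of the cutting plane method [13], closely related to the best response schemes in [1]. It involves no norm.
$$\begin{aligned}
\text{Init.: }\ &\text{Choose }p_0\in Y.\\
\text{For }k=1,\dots,T:\ &\text{Find }x_k\text{ attaining }\ \underline v_k:=\min_{x\in X}\max_{0\le j<k}L(x,p_j).\\
&\text{Find }p_k\text{ attaining }\ \overline v_k:=\max_{p\in Y}\min_{1\le i\le k}L(x_i,p).
\end{aligned}$$
Step $k$ needs the two products $A^*p_{k-1}$ and $Ax_k$. The numbers $\underline v_k$ are nondecreasing and at most $v(P)$, and the numbers $\overline v_k$ are nonincreasing. By the minimax theorem,
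$$\overline v_T=\min_\lambda\Big\{\sum_i\lambda_if(x_i)+g\Big(\sum_i\lambda_iAx_i\Big)\Big\},$$
where $\lambda$ ranges over the unit simplex. We return $\hat x:=\sum_i\lambda_ix_i$ for a minimizing $\lambda$. By convexity of $f$, its error is at most $\Delta:=\overline v_T-\underline v_T$.

**Proposition 5.** *Let $S:=\lceil e^{\pi(t+1)+1}\rceil$ and $T:=\lceil4t(t+1)\rceil\,S$. Then $\Delta\le\epsilon$. For bilinear games, $T=S$ suffices.*

*Proof.* Put $\varphi_k:=f(x_k)+g^*(p_k)$. For $1\le i<j\le T$ the construction gives $L(x_i,p_j)\ge\overline v_T$ and $L(x_j,p_i)\le\underline v_T$. Subtracting, we obtain
$$\langle p_j,Ax_i\rangle-\langle p_i,Ax_j\rangle\ge\Delta-(\varphi_i-\varphi_j).\tag{5}$$

By Proposition 2(iii), the function minimized by $x_k$ is $f$ plus a function that varies by at most $2\Gamma$ on $X$. Hence $f(x_k)\le\min f+2\Gamma$, and likewise $g^*(p_k)\le\min g^*+2\Gamma$. All $\varphi_k$ therefore lie in an interval of length $4\Gamma$.

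Divide this interval into $\lceil4t(t+1)\rceil$ pieces of length at most $\epsilon/(t+1)$. Some piece contains $\varphi_k$ for $S$ values of $k$. For bilinear games all $\varphi_k$ vanish and no division is needed. We keep these $S$ indices and renumber them $1,\dots,S$ in increasing order. Then (5) and Proposition 2(iii) give
$$\Big(\Delta-\frac\epsilon{t+1}\Big)\sum_{1\le i<j\le S}\frac1{j-i}\le\sum_{i\ne j}\frac{\langle p_j,Ax_i\rangle}{j-i}\le\pi S\,\Gamma.$$
The sum on the left equals $S\big(\sum_{k=1}^S\frac1k-1\big)\ge S(\ln S-1)\ge\pi S(t+1)$. Consequently $\Delta\le(\epsilon+\Gamma)/(t+1)=\epsilon$. ∎

This proves the remaining upper bounds in Theorem 3.

## 4 Lower bounds for randomized methods

### 4.1 A polytope with a hidden path

Throughout this section $T$ is a sufficiently large integer, and all constants in $O(\cdot)$ are absolute. We fix
$$\delta=T^{-2},\quad\alpha=T^{-7},\quad\sigma=T^{-13},\quad\eta=T^{-27},\quad r=T^{20},\quad d=T^{73},\quad B=2^{T^{17}}.$$
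The exponents have not been optimized.

Let $\Omega$ be the set of words of length $0,1,\dots,T$ over an alphabet of $B$ letters, so that $|\Omega|\le2^{T^{18}+1}$. The prefix of length $j$ of a word $\omega$ is written $\omega|j$. We fix unit vectors $c_\omega\in\mathbb R^d$ with
$$|\langle c_\omega,c_{\omega'}\rangle|\le\eta\qquad\text{for }\omega\ne\omega'.\tag{6}$$
Such vectors exist. Indeed, for independent random sign vectors each pair violates (6) with probability at most $2e^{-T^{19}/2}$, by Hoeffding's inequality.

For every $y$ with $\|y\|\le1$ we have
$$\#\{\omega:|\langle c_\omega,y\rangle|>\sigma\}\le2/\sigma^2.\tag{7}$$
To see this, suppose there are $q$ such words and add the vectors $c_\omega$ with suitable signs. The sum has norm at least $q\sigma$, so $q^2\sigma^2\le q+q^2\eta$. Now (7) follows from $\eta\le\sigma^2/2$.

To a word $\omega$ of length $k$ we assign the point
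$$x^\omega:=(c_{\omega|0},c_{\omega|1},\dots,c_{\omega|k},0,\dots,0)\in(\mathbb R^d)^{T+1},$$
whose blocks are numbered $0,\dots,T$. We put $K:=\operatorname{conv}\{x^\omega:\omega\in\Omega\}$. This polytope lies in a space of dimension at most $T^{75}$ and is known to the method.

The following objects are hidden from the method and are drawn independently:

* a uniformly random word $\omega^\circ$ of length $T$, which determines $u_j:=c_{\omega^\circ|j}$ for $0\le j\le T$;
* vectors $s_0,\dots,s_{T-1}$, uniform on $\{\pm r^{-1/2}\}^r$;
* matrices $Z_1,\dots,Z_{2T}\in\mathbb R^{r\times d}$ with independent standard Gaussian entries.

For $0\le j<T$ we set
$$W_{2j+1}:=s_ju_j^*+\sigma Z_{2j+1},\qquad W_{2j+2}:=s_ju_{j+1}^*+\sigma Z_{2j+2}.$$
The rank one part of $W_i$ thus links the members $\xi_{i-1}$ and $\xi_i$ of the chain
$$(\xi_0,\xi_1,\dots,\xi_{2T}):=(u_0,s_0,u_1,s_1,\dots,s_{T-1},u_T).$$
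We define operators $U,V:(\mathbb R^d)^{T+1}\to(\mathbb R^r)^T$ blockwise by
$$(Ux)_j:=W_{2j+1}x_j-W_{2j+2}x_{j+1},\qquad(Vx)_j:=W_{2j+1}x_j\qquad(0\le j<T).$$

For $j<T$ let $e_j\in(\mathbb R^r)^T$ have $s_j$ in block $j$ and zeros elsewhere. These vectors are orthonormal. We also put $e_T:=0$. The *level* of a word is the length of its longest common prefix with $\omega^\circ$.

Let $\mathcal G$ be the event that $\|Z_ic_\omega\|\le2\sqrt r$ for all $i$ and $\omega$. Its probability is at least $1-2T|\Omega|e^{-r/2}\ge1/2$. The next result shows that on this event the noise has little effect on $K$, although its operator norm is large.

**Proposition 6.** *On $\mathcal G$, every word $\omega$ of level $\ell$ satisfies*
$$\|Ux^\omega-e_\ell\|\le\delta,\qquad\|Vx^\omega-(e_0+\dots+e_\ell)\|\le\delta.\tag{8}$$

*Proof.* If $j\le\ell$, block $j$ of $x^\omega$ equals $u_j$. If $j>\ell$, it is zero or a vector $c_{\omega'}$ with $\omega'\ne\omega^\circ|j$. By (6), a matrix $W_i=su_j^*+\sigma Z_i$ maps this block to $s$ in the first case and to $0$ in the second, up to an error of norm at most $\eta+2\sigma\sqrt r\le3T^{-3}$. Each of the $T$ blocks of the two differences in (8) therefore has norm at most $6T^{-3}$. Finally, $6T^{-5/2}\le\delta$. ∎

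Write a point $x\in K$ as a convex combination of the points $x^\omega$, and let $\lambda_\ell$ be the total weight of the words of level $\ell$. From (6) we get
$$\lambda_T\le\langle u_T,x_T\rangle+\eta.\tag{9}$$

### 4.2 From exact products to noisy products

We now allow direct access to the matrices $W_i$. A *procedure* works in rounds. In each round it requests, for every $i$, at most one product $W_iy$ or $W_i^*z$, and then it receives all the answers. A product with $U$, $V$, $U^*$ or $V^*$ can be computed in one round.

For $W_i=su^*+\sigma Z_i$, a *noisy product* takes a vector $y$ or $z$ of norm at most one and returns
$$\langle u,y\rangle s+\sigma w\qquad\text{or}\qquad\langle s,z\rangle u+\sigma w,$$
respectively. Here $w$ is a standard Gaussian vector drawn afresh for each request. The following conditioning argument is of the kind used in [25].

**Proposition 7.** *Every procedure can be simulated by one that uses noisy products and the same number of rounds, without changing the joint distribution of $\omega^\circ,s_0,\dots,s_{T-1}$ and the output.*

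*Proof.* Fix $\omega^\circ$, the vectors $s_j$ and the seed. Consider one of the matrices, $W=su^*+\sigma Z$. Let $E$ and $F$ be the spans of the vectors multiplied so far by $W$ and by $W^*$, and let $\Pi$ denote orthogonal projections. The answers so far determine $W\Pi_E$ and $\Pi_FW$.

We show by induction that, conditionally on all answers, the residuals $\Pi_{F^\perp}Z\Pi_{E^\perp}$ of the $2T$ matrices are independent standard Gaussian maps from $E^\perp$ to $F^\perp$. This holds at the start.

A request $Wy$ with $y\in E$ has a known answer. Otherwise let $y'$ be the normalized component of $y$ in $E^\perp$. By linearity only $Wy'$ is needed, and $\Pi_FWy'$ is known. The remaining part $\Pi_{F^\perp}Wy'$ is conditionally distributed as $\Pi_{F^\perp}(\langle u,y'\rangle s+\sigma w)$. It is independent of the new residual, because orthogonal components of a standard Gaussian are independent.

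So the induction hypothesis persists, and the answer can be generated by projecting one noisy product at $y'$. This rule does not require knowledge of $s$ or $u$. Requests $W^*z$ are treated symmetrically. ∎

### 4.3 The chain is discovered one link at a time

**Proposition 8.** *Suppose that a randomized procedure uses at most $2T-2$ rounds and returns $y\in\mathbb R^d$ and $z\in\mathbb R^r$ of norm at most one. Then, with probability $1-O(1/T)$,*
$$|\langle u_T,y\rangle|\le\sigma\qquad\text{and}\qquad|\langle s_{T-1},z\rangle|\le\alpha.\tag{10}$$

*Proof.* By Proposition 7 we may assume that the products are noisy. We may also assume that there are exactly $2T-2$ rounds. We regard $y$ and $z$ as submitted to $W_{2T}$ and $W_{2T-1}^*$ in an additional round $2T-1$.

The mean of a noisy product involves the inner product of the submitted vector with one member $\xi_i$ of the chain. We say that the vector *probes* $\xi_i$. In each round, at most two vectors probe a given $\xi_i$. A probe is a *hit* if the inner product exceeds in absolute value $\sigma$ (for even $i$) or $\alpha$ (for odd $i$). A hit of $\xi_i$ in round $k$ is *premature* if $k\le i$. If (10) fails, then a premature hit has occurred.

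Fix a round $k$ and an index $i\ge k$. Let $\mathcal E$ be the event that there is no premature hit before round $k$ and that $\xi_i$ is hit in round $k$. There are at most $4T^2$ such pairs $(k,i)$, so it suffices to prove
$$\mathbb P(\mathcal E)=O(T^{-3}).\tag{11}$$

We compare the true experiment with a reference experiment $\mathbb Q$. It uses the same procedure and the same distribution of $\omega^\circ$ and the $s_j$, but some answers are replaced.

* If $i$ is even, every answer from a matrix $W_\nu$ with $\nu\ge i$ is replaced by $\sigma w$.
* If $i$ is odd, only $W_i$ and $W_{i+1}$ are affected. Each has a rank one part $\xi_iu^*$. A product with such a matrix is answered by $\sigma w$. A product with its transpose is answered by $\zeta u+\sigma w$, where $\zeta$ is a fresh standard Gaussian number.

Let $\mathbb P'$ be the experiment that gives true answers before the first round containing a premature hit, and follows the rules of $\mathbb Q$ in that round and afterwards. Then $\mathbb P'(\mathcal E)=\mathbb P(\mathcal E)$.

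We view $\mathbb P'$ and $\mathbb Q$ as distributions of $\omega^\circ$, the $s_j$, the seed and the answers in rounds $1,\dots,k-1$. These data determine whether $\mathcal E$ occurs. By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb Q)$ is the expected sum of the conditional divergences of the answers. Only replaced answers in rounds $k'<k$ without a premature hit contribute. A replaced answer belongs to a vector that probes some $\xi_{i'}$ with $i'\ge i-1\ge k'$. A hit by this vector would be premature, so *no contributing vector is a hit*.

*Case 1: $i$ is even.* There are at most $4T^2$ contributing answers. Each is Gaussian with covariance $\sigma^2I$ and a mean of norm at most $\max\{\alpha,\sigma\}=\alpha$. Hence
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le4T^2\frac{\alpha^2}{2\sigma^2}=2T^{14}.$$
Under $\mathbb Q$, the answers involve only $\xi_0,\dots,\xi_{i-1}$. Letter number $i/2$ of $\omega^\circ$ is therefore independent of the earlier letters and the submitted vectors taken together. Given these, $\xi_i=u_{i/2}$ is uniform among $B$ of the vectors $c_\omega$. By (7), $\mathbb Q(\mathcal E)\le4/(\sigma^2B)$. Thus $\ln(1/\mathbb Q(\mathcal E))\ge T^{17}/2$, and (2) gives (11).

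*Case 2: $i$ is odd.* There are at most $4T$ contributing answers. A product with $W_i$ or $W_{i+1}$ has a mean of norm at most $\sigma$ and contributes at most $1/2$.

For a product with a transpose, the true answer and the replacement have the same distribution on $u^\perp$. Their components along $u$ are independent of the rest and have distributions $N(a,\sigma^2)$ and $N(0,1+\sigma^2)$, where $|a|\le1$. The contribution is
$$\frac12\Big(\ln\frac{1+\sigma^2}{\sigma^2}+\frac{\sigma^2+a^2}{1+\sigma^2}-1\Big)\le\frac12\ln(1+\sigma^{-2}).$$
Hence $\mathrm{KL}(\mathbb P'\|\mathbb Q)=O(T\ln T)$. Under $\mathbb Q$, the submitted vectors are independent of $\xi_i$. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le4e^{-r\alpha^2/2}=4e^{-T^6/2}$, and (2) again gives (11). ∎

We apply Proposition 8 in the following way. The functions $f$ and $g$ will be fixed, and $A$ will be built from $U$ and $V$. We may assume that a method respects its budget of products and returns a point of $X$ for every $A$. We will show that on $\mathcal G$ the problem satisfies the required bound on $\Gamma_\bullet$, and that (10) forces an error greater than $\epsilon$. Since $\mathbb P(\mathcal G)\ge1/2$, averaging then yields a fixed admissible operator $A$ on which the method succeeds with probability only $O(1/T)$.

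### 4.4 The lower bound with one inner product

Put $\Gamma:=1+\delta$ and $\epsilon:=T^{-1/2}-3\delta$, and consider a method that uses at most $2T-2$ products. All estimates below are made on $\mathcal G$.

*The dual inner product is known.* Take
$$f=\delta_K,\qquad g=\|\cdot\|,\qquad A=U.$$
Then $Y$ is the unit ball. Proposition 2(i) and (8) give $\Gamma_D\le\Gamma$ and $v(P)\le\|Ux^{\omega^\circ}\|\le\delta$.

Apply Proposition 8 with $y=\hat x_T$. If (10) holds, then (9) shows that $\hat x$ has weight $\lambda_T\le\sigma+\eta$. Consequently,
$$\|U\hat x\|-v(P)\ge\Big\|\sum_{\ell<T}\lambda_\ell e_\ell\Big\|-2\delta\ge\frac{1-\sigma-\eta}{\sqrt T}-2\delta>\epsilon.\tag{12}$$

*The primal inner product is known.* Let $K'$ be the convex hull of the points $x^\omega$ with $\omega$ of length at most $T-1$. Let $f$ be the indicator function of the unit ball of $(\mathbb R^r)^T$, and take $g=h_{K'}$ and $A=U^*$. Proposition 2(i) and (8) give $\Gamma_P\le\Gamma$.

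The words defining $K'$ have exactly the levels $0,\dots,T-1$. Hence
$$\Big|g(Az)-\max_{\ell<T}\langle z,e_\ell\rangle\Big|\le\delta\qquad\text{for }\|z\|\le1.$$
The point $-T^{-1/2}\sum_{\ell<T}e_\ell$ shows that $v(P)\le-T^{-1/2}+\delta$. Apply Proposition 8 to the last block of the output. If (10) holds, the objective value of the output is at least $-\alpha-\delta$. Its error is then at least $T^{-1/2}-\alpha-2\delta>\epsilon$.

In both cases at least $2T-1$ products are necessary, and
$$(\Gamma/\epsilon)^2=T+O(T^{-1/2})\le T+1.$$
For a given $t$ we choose $T=\lfloor t^2\rfloor-1$. Monotonicity gives $N_P(t),N_D(t)\ge2T-1\ge2t^2-5$, which completes the proof of (3).

### 4.5 The lower bound with no inner product

We consider the bilinear game
$$f=\delta_K,\qquad g=h_K,\qquad A=V^*U.\tag{13}$$
It is essentially a game in which the player who names the word of higher level wins. We first show that it admits a good pair of inner products.

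**Proposition 9.** *On $\mathcal G$, problem (13) satisfies $\Gamma_0\le\frac1\pi\ln T+2$.*

*Proof.* Let $b_k=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-z)^{-1/2}$. Let $C$ be the lower triangular $T\times T$ matrix with entries $b_{i-j}$ for $i\ge j$. Then $C^2$ is the lower triangular matrix of ones.

Wallis' inequality gives $b_k^2\le1/(\pi k)$ for $k\ge1$. Every row and every column of $C$ therefore has squared norm at most
$$\gamma:=1+\frac{1+\ln T}\pi.$$
Moreover, $\|C\|\le\sum_{k<T}b_k\le T$. We also have $\|C^{-1}\|\le2$, because the absolute values of the Taylor coefficients of $(1-z)^{1/2}$ sum to $2$.

Let $J$ be the operator on $(\mathbb R^r)^T$ that has matrix $C$ in the orthonormal system $e_0,\dots,e_{T-1}$ and is the identity on its orthogonal complement. Then $\|J\|,\|J^{-1}\|\le T$. For $\ell<T$ we have $e_0+\dots+e_\ell=(J^*)^2e_\ell$, and so
$$\|Je_\ell\|\le\sqrt\gamma,\qquad\|(J^*)^{-1}(e_0+\dots+e_\ell)\|=\|J^*e_\ell\|\le\sqrt\gamma.$$
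Both bounds by $\sqrt\gamma$ remain true for $\ell=T$, since $e_T=0$.

By (8), the operators $JU$ and $(J^*)^{-1}V$ map $K$ into the ball of radius $\sqrt\gamma+T\delta$. Since $A=((J^*)^{-1}V)^*(JU)$, Proposition 2(ii) yields
$$\Gamma_0\le(\sqrt\gamma+1/T)^2\le\tfrac1\pi\ln T+2.\qquad∎$$

Now consider a method that uses at most $T-1$ products. Each product with $A$ or $A^*$ takes two rounds, so Proposition 8 applies with $y=\hat x_T$.

Let $\omega$ and $\omega'$ have levels $\ell$ and $\ell'$. On $\mathcal G$, by (8), the payoff $\langle x^{\omega'},Ax^\omega\rangle=\langle Vx^{\omega'},Ux^\omega\rangle$ differs by at most $3\delta\sqrt T$ from
$$\langle e_0+\dots+e_{\ell'},e_\ell\rangle=\begin{cases}1&\text{if }\ell\le\ell'\text{ and }\ell<T,\\0&\text{otherwise.}\end{cases}$$
The primal point $x^{\omega^\circ}$ shows that $v(P)\le3\delta\sqrt T$. The dual point $x^{\omega^\circ}$ shows that $g(A\hat x)\ge1-\lambda_T-3\delta\sqrt T$. If (10) holds, then by (9) the error of $\hat x$ is at least
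$$1-\sigma-\eta-6T^{-3/2}>1-1/T.$$

Thus at least $T$ products are necessary for $\Gamma=\frac1\pi\ln T+2$ and $\epsilon=1-1/T$. Here $\Gamma/\epsilon\le\frac1\pi\ln T+3$. The choice $T=\lfloor e^{\pi(t-3)}\rfloor$ proves the lower bound in (4) and completes the proof of Theorem 3. ∎

At accuracy $1/2$, the games (13) can be solved with $O(\ln T)$ products when both members of a good pair of inner products are given, and with $O(\ln^2T)$ products when one is given. With neither they require $T\ge n^{1/75}$ products. It follows that even one moderately good inner product is hard to find.

**Corollary 10.** *Let $f$ and $g$ be as in (13). No method with at most $T/2$ products returns, for every $A$ and with probability at least $2/3$, a positive definite matrix $H$ such that*
$$\inf_G\Gamma(H,G)\le\frac{\sqrt T}{\ln T}\,\Gamma_0.$$

*Proof.* Suppose such a method exists. On $\mathcal G$, Proposition 9 bounds the right-hand side by $(1/\pi+o(1))\sqrt T$. Proposition 4, applied in the coordinates defined by $H$, then finds a $(1-1/T)$-solution with $(2/\pi^2+o(1))T$ further products. The total is at most $T-1$, which contradicts the lower bound just proved. ∎

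## 5 An example in constrained least squares

Consider the problem
$$\min_{x\in K}\|Ax\|^2,\qquad\text{where }\max_{x\in K}\|Ax\|\le1$$
and $K$ is a known polytope. The normalization does not depend on the coordinates chosen for $x$. The conditional gradient method has error at most $16/(k+2)$ after $k$ iterations, that is, after $2k$ products [11, Theorem 1].

In the norm given by $A^*A+\tau I$ with small $\tau>0$, the objective has a $2$-Lipschitz gradient and $K$ lies in a ball of radius close to one. A fast gradient method in that norm would have error $O(1/k^2)$.

The usual lower bounds of order $1/k$ do not exclude this faster rate. Those in [11, 17] restrict the method to linear optimization over $K$ or to sparse combinations of its vertices. Those in [8] use nonquadratic objectives. The next result needs neither restriction.

**Corollary 11.** *For every sufficiently large $k$ there is a polytope $K$ in dimension at most $(k+1)^{75}$ with the following property. For every randomized method that uses at most $2k$ products, there is an operator $A$ with $\max_K\|Ax\|\le1$ on which the output $\hat x\in K$ satisfies*
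$$\|A\hat x\|^2-\min_{x\in K}\|Ax\|^2\ge\frac{1-o(1)}k$$
*with probability $1-O(1/k)$.*

*Proof.* Take $T=k+1$, the polytope of Section 4.1 and $A=U/(1+\delta)$. On $\mathcal G$ the normalization holds by (8). Since $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$, estimate (12) shows that the error is at least
$$\frac{(T^{-1/2}-3\delta)^2}{(1+\delta)^2}=\frac{1-o(1)}{k}$$
whenever (10) holds. The averaging argument at the end of Section 4.3 finishes the proof. ∎

## 6 Conclusions

The two inner products used in double smoothing carry information that matrix-vector products cannot replace cheaply. Withholding one of them raises the complexity from $O(\Gamma/\epsilon)$ to $2(\Gamma/\epsilon)^2+O(1)$. Withholding both leaves it independent of the dimension but raises it to $\exp(\pi\Gamma/\epsilon+O(\ln(\Gamma/\epsilon)))$. A guarantee that competes with the best preconditioner must therefore use further structure of the domains or of $A$.

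We have not determined whether the factor of order $t^2$ in (4) can be removed for general $f$ and $g$, nor the smallest dimension in which the lower bounds hold.
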